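# Minimax Rates, up to Logarithms, for the Cumulants of the Gamma-Poisson Topic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Podosinnikova, Bach and Lacoste-Julien bounded the Frobenius error of the sample estimate of the second gamma-Poisson (GP) cumulant and conjectured a bound for the third. We determine both mean squared errors, up to universal constants, in every GP model. We then determine the minimax risk of both cumulants, up to factors polylogarithmic in the vocabulary size $M$ and the number of documents $N$. The model class has any number of topics, a given concentration parameter, a bounded expected document length, topics of squared norm at most $\Delta$, and $M\ge 9/\Delta$. The sample estimates can be suboptimal by powers of $1/\Delta$. The minimax squared error has an $N^{-1/2}$ regime and, for the third cumulant, also an $N^{-2/3}$ regime. Our estimator of the second cumulant runs in polynomial time; we do not know an efficient version for the third.

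## 1 Introduction

Moment methods fit a topic model by estimating a matrix and a third-order tensor, and then diagonalizing them [2, 3]. Podosinnikova, Bach and Lacoste-Julien [1] showed that two corrected cumulants, $S$ and $T$, can play this role in the GP model, a discrete form of independent component analysis tied to latent Dirichlet allocation (LDA). Their main guarantee bounds the error of the sample estimate of $S$, with no dependence on the number of topics. We sharpen this bound, extend it to $T$, and show that other estimators can do polynomially better. Lower bounds for all estimators show that our rates are optimal up to logarithms, in the worst case over models with arbitrarily many topics.

## 2 Are the sample cumulants the right estimates?

**Notation.** The corpus consists of $N\ge3$ independent count vectors in $\mathbb N^M$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$, $\asymp$ and $C$ involve universal constants only. Throughout, $r\in\{2,3\}$ and $\Lambda=\log(MN)$.

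**GP model.** The topics $d_1,\dots,d_K$ are probability vectors. A document $x$ is generated by
$$\alpha_k\sim\mathrm{Gamma}(c_k,b),\qquad y=\sum\nolimits_k\alpha_kd_k,\qquad x_m\mid y\sim\mathrm{Poisson}(y_m),$$
independently over $k$ and $m$. With $c_0=\sum_kc_k$, its expected length is $c_0/b$.

**GP cumulants.** Let
$$\mathcal K(t)=\log\mathbb E\prod\nolimits_m(1+t_m)^{x_m}=-\sum\nolimits_kc_k\log\big(1-\langle d_k,t\rangle/b\big).$$
The tensors of [1] are the factorial cumulants $S=T_2$ and $T=T_3$, where
$$T_r=\nabla^r\mathcal K(0)=(r-1)!\,b^{-r}\sum\nolimits_kc_k\,d_k^{\otimes r}.$$
Each is a linear function of the ordinary cumulants of $x$; for example, $S=\mathrm{cov}(x,x)-\mathrm{diag}(\mathbb Ex)$. Substituting the usual unbiased estimates gives the sample cumulants $\widehat S=\widehat T_2$ and $\widehat T=\widehat T_3$.

**Model class.** Fix $c_0,\bar L>0$ and $\Delta\in(0,1]$. Let $\mathcal G$ consist of the GP models on $M$ words, with any $K$, such that $\sum_kc_k=c_0$, $c_0/b\le\bar L$ and $\max_k\|d_k\|^2\le\Delta$. With $\bar c_0=\min(1,c_0)$, Proposition 3.1 of [1] states that
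$$\big(\mathbb E\|\widehat S-S\|_F^2\big)^{1/2}=O\big(N^{-1/2}\max\{\Delta\bar L^2,\ \bar c_0\bar L\}\big).\tag{1}$$
The same paper conjectures the order $N^{-1/2}\max\{\Delta^{3/2}\bar L^3,(\bar c_0\bar L)^{3/2}\}$ for $\mathbb E\|\widehat T-T\|_F$.

We use the abbreviations
$$s=\frac1\Delta,\quad \beta=\frac{\bar L}{c_0},\quad \omega=\frac1{\beta\sqrt\Delta},\quad c_+=\max(1,c_0),\quad n_r=\frac{Nc_0}{c_+^{r-1}},\quad R_r=\frac{c_0}{\omega^{r}}.$$
Here $n_r\le N$ is an effective sample size, and $R_r$ is the scale of the target: $\|T_r\|_F\le2R_r$ on $\mathcal G$.

## 3 Sample complexity of the GP cumulants

### 3.1 The sample cumulants

**Proposition 3.1.** *In every GP model, with $v_k=1/b+\|d_k\|^2/b^2$,*
$$\mathbb E\|\widehat T_r-T_r\|_F^2\asymp\frac1N\Big[\Big(\sum\nolimits_kc_kv_k\Big)^r+\sum\nolimits_kc_kv_k^r\Big].$$
*If $M\ge\lceil 1/\Delta\rceil$, the supremum of this risk over $\mathcal G$ has order*
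$$\frac{(\bar L+\Delta\bar L^2/c_0)^r}{\bar c_0^{\,r-1}N}\asymp R_r^2\,\frac{(1+s/\beta)^r}{n_r}.$$

The proof is in Appendix B. It establishes the conjecture of [1] for $T$, with a constant of order $\bar c_0^{-5/2}$. It also shows that the constant in (1) must grow like $c_0^{-3/2}$ as $c_0\to0$. This factor appears in the derivation in [1] until its last step. For large $c_0$, the terms containing $\Delta$ improve by a factor $c_0^{r/2}$.

### 3.2 The minimax risk

Define
$$\phi_2(z)=\min\{z^{1/2},\,sz\},\qquad \phi_3(z)=\min\{z^{1/2},\,s^{1/3}z^{2/3},\,s^{3/2}z\},$$
$$\psi_r=\min\Big\{1,\ \ \frac1{n_r}+\frac{s}{\beta n_2}+\sum_{j=2}^r\phi_j\Big(\frac{\omega^j}{n_r}\Big)\Big\}.$$

**Theorem 3.2.** *Let $N\ge3$, $c_0,\bar L>0$, $\Delta\in(0,1]$ and $M\ge9/\Delta$. For $r\in\{2,3\}$,*
$$R_r^2\,\psi_r\ \lesssim\ \mathcal M_r:=\inf_{\widetilde T}\ \sup_{\mathcal G}\ \mathbb E\|\widetilde T-T_r\|_F^2\ \lesssim\ \Lambda^C R_r^2\,\psi_r ,$$
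*where the infimum is over all estimators. If $\psi_2<1$ and $N\ge12$, the upper bound for $S$ is attained by a polynomial-time estimator that uses none of $K,c_0,\bar L,\Delta$.*

The upper bound is proved in Appendix C and the lower bound in Appendix D.

For example, let $c_0=1$, $1\le\bar L\le\Delta^{-1/2}$ and $N\ge1/\Delta$. The worst-case squared errors are as follows, with logarithms omitted in the last column.

| | sample cumulant | minimax |
|---|---|---|
| $S$ | $\bar L^2/N$ | $\min\{\bar L^3\Delta^{3/2}N^{-1/2},\ \bar L^2/N\}$ |
| $T$ | $\bar L^3/N$ | $\min\{\bar L^6\Delta^3,\ \bar L^{9/2}\Delta^{9/4}N^{-1/2},\ \bar L^4\Delta^{5/3}N^{-2/3},\ \bar L^3/N\}$ |

When $c_0=\bar L=1$, the sample cumulant needs order $\Delta^{-r}$ documents to reach an error that is a small constant times $R_r$. Up to logarithms, $\Delta^{-r/2}$ documents are necessary and sufficient.

The closest later results concern different classes. Tang, Han and Zhang [4] find the minimax rate for cumulants of sub-Gaussian vectors in spectral norm, and show that sample cumulants of order at least three are suboptimal there. Tang, Chhor, Klopp, Tsybakov and Zhang [5] obtain optimal Frobenius rates for probability tensors of given rank, under incoherence and signal-strength conditions. Low-rank probability and Poisson matrices are treated in [6, 7, 8], and rates for the LDA topics themselves in [9]. Theorem 3.2 assumes no rank, incoherence or signal-strength condition, allows dependence among the words of a document, and covers every sample size. Its lower bound uses models with many topics, so it does not exclude faster rates for small $K$.

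## 4 Denoising algorithms

If $\psi_r=1$ or $N<12$, the zero estimator attains the upper bound, because $\psi_r\ge1/N$. Otherwise, split the corpus into four parts of at least $\lfloor N/4\rfloor$ documents each.

We first look for a subspace that nearly contains the topics. Since $S$ is positive semidefinite, it suffices to examine its diagonal blocks. The idea of grouping words by frequency before a spectral step comes from Huang, Kakade, Kong and Valiant [6].

> **Algorithm 1: blockwise subspace.** *Input:* an integer $P\ge1$.
> 1. Rank the words by decreasing count in part 1. Let $B_0$ contain the first $P$ words, and let $B_h$, $h\ge1$, contain those with ranks in $(2^{h-1}P,2^hP]$.
> 2. Compute $\widehat S$ on part 2. For each block $B$, take the eigenvectors of $\widehat S_{BB}$ with the $\min(P,|B|)$ largest eigenvalues, and pad them with zeros.
> 3. *Output:* the orthogonal projector $\Pi_P$ onto the span of these vectors.

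The rank of $\Pi_P$ is $O(P\Lambda)$, and $\Pi_P=I$ if $P\ge M$.

**Estimating $S$.** For $P=1,2,4,\dots,2^{\lceil\log_2M\rceil}$, form $\widetilde S_P=\Pi_P\widehat S\Pi_P$, with $\widehat S$ computed on part 3. Return the candidate closest in Frobenius norm to the sample cumulant of part 4.

**Estimating $T$.** Choose a projector $\Pi$ and a finite set $\mathcal D=-\mathcal D$ of unit vectors as follows.

- *Case A: $\psi_3\ge\Delta$.* Put $P=\lceil1/\psi_3\rceil$ and $\Pi=\Pi_P$. Let $\mathcal D$ be a symmetric $1/2$-net of the unit sphere in the range of $\Pi$, of size at most $2\cdot5^{\mathrm{rank}\,\Pi}$.
- *Case B: $\psi_3<\Delta$.* Put $P=\lceil s\rceil$ and $\Pi=I$. Let $\mathcal D$ consist of the vectors $\pm a/\|a\|$ with $a\in\mathbb N^M$ and $1\le\sum_ma_m\le P$.

Call $u\in\mathcal D$ *admissible* if every document $x$ of part 3 satisfies
$$\sum\nolimits_mx_m|u_m|\le G:=C\Lambda c_+(1+1/\omega).$$
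The estimator $\widetilde T$ is the Frobenius projection of $\widehat T$, computed on part 3, onto
$$\mathcal C=16R_3\,\mathrm{conv}\big(\{0\}\cup\{u_1\otimes u_2\otimes u_3:\ u_1,u_2,u_3\in\mathcal D,\ u_3\text{ admissible}\}\big).$$

Admissibility removes the directions aligned with the noise of a single document. It is modeled on the incoherent nuclear norms of Yuan and Zhang [10], and plays the role that truncation plays in [4]. Projecting empirical moments onto a convex set of feasible moments also underlies the denoised method of moments [11]. Our estimator of $T$ uses $c_0,\bar L,\Delta$, and $\mathcal D$ can be exponentially large.

## 5 Conclusion

We have determined the risk of the sample GP cumulants up to constants, and the minimax risk over $\mathcal G$ up to logarithms. It remains open whether the logarithms can be removed and whether the rate for $T$ is attainable in polynomial time. We make no optimality claim for the subsequent recovery of individual topics.

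## A Appendix. Thinning and moment bounds

In Appendices A and C we absorb the factor $1/(b\beta)\le1$ into the topics. Thus $b=1/\beta$, and the topics are nonnegative with $\sum_md_{km}\le1$ and $\|d_k\|^2\le\Delta$.

### A.1 Three views of three documents

Take documents $x,x',x''$ with intensities $y,y',y''$. Assign each token independently and uniformly to one of three views, so that $x=x^{(1)}+x^{(2)}+x^{(3)}$, and likewise for $x'$ and $x''$. Put
$$\xi_l=3\big(2x^{(l)}-x'^{(l)}-x''^{(l)}\big),\qquad \eta=2y-y'-y'',\qquad e_l=\xi_l-\eta.$$
Write $y+y'+y''=\lambda p$, where $\lambda$ is the sum of the $3K$ gamma variables and $p$ is a convex combination of the topics.

Let $\mathbb E_0$ denote expectation given the gamma variables. Under it, the coordinates $e_{lm}$ are independent and centered, with variance at most $12\lambda p_m$.

Group a sample at random into $N_0$ disjoint triples, with $N_0$ as large as possible, and set
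$$U_r=\frac1{6N_0}\sum_{i\le N_0}\xi_{i1}\otimes\dots\otimes\xi_{ir}.$$
For any finitely supported law of $x$, the joint cumulant of $r$ distinct views is $3^{-r}\nabla^r\mathcal K(0)$. The $\xi_l$ are centered and $2^r+2(-1)^r=6$, so $U_r$ is unbiased for $\nabla^r\mathcal K(0)$. A symmetric statistic that is unbiased for all such laws is unique [12]. Hence
$$\widehat T_r=\mathbb E[\,U_r\mid\text{unordered sample}\,].\tag{2}$$
By Jensen's inequality, convex functions of the error of $\widehat T_r$ can be bounded using $U_r$.

### A.2 Moments

Write $\eta=\sum_ka_kd_k$, with independent centered $a_k=2\alpha_k-\alpha_k'-\alpha_k''$. All cumulants of $a_k$ are nonnegative, and therefore so are all moments. Expanding the power gives, for integers $j\ge1$,
$$\mathbb E\|\eta\|^{2j}\le\mathbb E\Big(\sum\nolimits_ka_k\|d_k\|\Big)^{2j}\le\Delta^j\,\mathbb E\Big(\sum\nolimits_ka_k\Big)^{2j}.\tag{3}$$
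Let $\zeta=\omega^2\|\eta\|^2+\lambda/\beta$. The raw and central moments of the gamma law now give
$$\mathbb E\zeta^j\lesssim c_0c_+^{j-1}\quad(j=1,2,3),\qquad \|\zeta\|_{L^q}\lesssim q^2c_+\quad(q\ge1).\tag{4}$$
In particular, $N^{-1}\omega^{-2r}\,\mathbb E\zeta^r\lesssim R_r^2/n_r$.

For an orthogonal projector $\Pi$, Cauchy–Schwarz gives $\sum_mp_m\Pi_{mm}\le\min\{1,\sqrt{\Delta\,\mathrm{rank}\,\Pi}\}$. Thus
$$\mathbb E_0\|\Pi e_l\|^2\le12\,\zeta\,\omega^{-1}\sqrt{\min(\mathrm{rank}\,\Pi,\,s)}.\tag{5}$$

## B Appendix. Proof of Proposition 3.1

*Upper bound.* By (2) and conditional independence of the views, the risk is at most $CN^{-1}\mathbb E(\|\eta\|^2+\lambda)^r$. We have $\mathbb E\lambda^r\lesssim(c_0+c_0^r)b^{-r}$ and $\mathbb Ea_k^{2r}\lesssim(c_k+c_k^r)b^{-2r}$. Rosenthal's inequality, applied to the middle term of (3), gives the claim.

*Lower bound.* The influence function of $T_r$ is $\nabla^rh_x(0)$, where $h_x(t)=e^{-\mathcal K(t)}\prod_m(1+t_m)^{x_m}$. The variance of the U-statistic $\widehat T_r$ is at least that of its Hájek projection, which is $N^{-1}\mathbb E\|\nabla^rh_x(0)\|_F^2$. With $\circ$ denoting the entrywise product,
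$$\mathbb E\,h_x(t)h_x(t')=e^{H(t,t')},\qquad H=\mathcal K(t+t'+t\circ t')-\mathcal K(t)-\mathcal K(t').$$
So $\mathbb E\|\nabla^rh_x(0)\|_F^2=\mathcal L^re^H(0)$, where $\mathcal L=\sum_m\partial_{t_m}\partial_{t'_m}$.

All Taylor coefficients of $H$ are nonnegative. Keeping two partitions in Faà di Bruno's formula yields
$$\mathcal L^re^H(0)\ge(\mathcal LH(0))^r+\mathcal L^rH(0).$$
Here $\mathcal LH(0)=\sum_kc_kv_k$. The terms of degrees $r$ and $2r$ in $\mathcal K$ give
$$\mathcal L^rH(0)\ge\sum\nolimits_kc_k\big(b^{-r}+b^{-2r}\|d_k\|^{2r}\big)\gtrsim\sum\nolimits_kc_kv_k^r.$$

On $\mathcal G$ we have $v_k\le\beta+\beta^2\Delta$. A single topic uniform on $\lceil s\rceil$ words, with $b=1/\beta$, attains this up to a factor two. This proves the second assertion. ∎

## C Appendix. The upper bound in Theorem 3.2

Assume $N\ge12$ and $\psi:=\psi_r<1$. Put $z_j=\omega^j/n_r$. Each $\phi_j$ is increasing and equals $\sqrt z$ for $z\ge\Delta^2$. For $2\le j\le r$, this gives two cases.

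- In Case A ($\psi\ge\Delta$), we have $z_j\le\psi^2$. Take an integer $P\in[1/\psi,2/\psi]$ and $\Pi=\Pi_P$.
- In Case B ($\psi<\Delta$), we have $z_j<\Delta^2$, and so $sz_j\le\phi_j(z_j)$. Take $P=\lceil s\rceil$ and $\Pi=I$.

In both cases
$$\min(\mathrm{rank}\,\Pi,s)\lesssim P\Lambda,\qquad Pz_j\le2\psi.\tag{6}$$
When $r=3$, moreover,
$$s^{3/2}z_3\le\psi\quad\text{or}\quad Pz_3^2\le2\psi^3.\tag{7}$$

### C.1 The subspace

**Lemma C.1.** *In both cases, $\mathbb E\|T_r-\Pi^{\otimes r}T_r\|_F^2\lesssim\Lambda^CR_r^2\psi$.*

*Proof.* Only Case A needs proof. Since $n_2\ge n_r$,
$$1/n_2\le\psi,\qquad s/(\beta n_2)\le\psi,\qquad \omega^2/n_2\le\psi^2.\tag{8}$$
Let $\Pi^\perp=I-\Pi$. Split $I-\Pi^{\otimes r}$ over the modes, and use $\|\mathbb E[a\otimes a']\|_F^2\le\|\mathbb Eaa^\top\|\,\mathbb E\|a'\|^2$ for a topic drawn with probabilities $c_k/c_0$. This gives
$$\|T_r-\Pi^{\otimes r}T_r\|_F^2\lesssim R_r^2\,\|\Pi^\perp S\Pi^\perp\|/R_2.$$
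It remains to show that $\mathbb E\|\Pi^\perp S\Pi^\perp\|\lesssim\Lambda^CR_2\psi$.

*Step 1: frequencies.* Let $\mu=\mathbb Ex/\bar L$, and let $\widehat\mu$ be its empirical version on part 1. Since $Nc_0\ge n_2$,
$$\sum\nolimits_m\mathrm{var}\,\widehat\mu_m\lesssim\frac{\Delta(1+s/\beta)}{n_2}\lesssim\Delta,\qquad \mathrm{var}\,\widehat\mu_m\lesssim\frac{\mu_m\sqrt\Delta(1+\omega)}{n_2}.$$
So $\gamma=1+\|\widehat\mu\|/\sqrt\Delta$ satisfies $\mathbb E\gamma\lesssim1$.

Each $\widehat\mu_m$ is compound Poisson with positive jumps. Its lower tail is therefore sub-Gaussian, with its own variance as proxy. Hence, with probability at least $1-1/N$,
$$\mu_m\le2\widehat\mu_m+C\Lambda\sqrt\Delta(1+\omega)/n_2\quad\text{for all }m.$$
Fix part 1 in this event. Consider a block $B=B_h$ with $h\ge1$, and put $J=2^{h-1}P\ge|B|$. The ranking gives
$$\nu:=\max_{m\in B}\frac{\mu_m}{\sqrt\Delta}\lesssim\frac\gamma{\sqrt J}+\frac{\Lambda(1+\omega)}{n_2}.$$
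Let $\kappa=1+\omega\sqrt{\min(J,s)}$. Using (8) and $J\ge1/\psi$, we obtain
$$\frac\kappa{n_2}\le2\psi,\qquad \frac{\omega\nu\kappa}{n_2}\lesssim\gamma\Big(\frac{\omega}{n_2\sqrt J}+\frac{\omega^2}{n_2}\Big)+\Lambda\psi\,\frac{\omega+\omega^2}{n_2}\lesssim\gamma\Lambda\psi^2.\tag{9}$$

*Step 2: one block.* Restrict all vectors to $B$. For $\delta>0$, put
$$\Theta=S_{BB}/R_2,\qquad \widehat\Theta=\widehat S_{BB}/R_2,\qquad W=(\Theta+\delta I)^{-1/2},\qquad X=W\xi_1\xi_2^\top W/(6R_2).$$
We use the matrix Rosenthal inequality [13, Theorem A.1], after symmetrization and dilation. For $N_0$ independent copies of $X$ and $q\ge2\log(2M)$, it states that
$$\Big\|\,\big\|\textstyle\sum_i(X_i-\mathbb EX_i)\big\|\,\Big\|_{L^q}\lesssim\sqrt{qN_0\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)}+q\,\big\|\max_i\|X_i\|\big\|_{L^q}.$$
Take $q=\lceil2\Lambda\rceil$. The two variance terms are equal by symmetry.

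By (5), $\mathbb E_0\|\xi_l\|^2\le12\zeta\kappa\omega^{-2}$. Also,
$$\mathbb E\xi_1\xi_1^\top=6S_{BB}+18\bar L\,\mathrm{diag}(\mu_B)\preceq18R_2(\Theta+\omega\nu I).$$
By (4), $\mathbb E[\zeta^2;\,\zeta>C\Lambda^2c_+]\lesssim c_+^2/N$. Splitting on this event gives
$$\frac{\|\mathbb EXX^\top\|}N\lesssim\frac{\Lambda^2\kappa}{n_2\delta}\Big(1+\frac{\omega\nu}\delta\Big)+\Big(\frac\kappa{n_2\delta}\Big)^2.$$

For the maximum, note that $\mathbb E_0e_{lm}^{2q}\le(Cq)^{2q}\big(\lambda p_m+(\lambda p_m)^q\big)$. The scalar Rosenthal inequality for $\sum_{m\in B}e_{lm}^2$, together with (4), gives $\|\,\|\xi_l\|^2\|_{L^q}\lesssim q^5(1+c_+\kappa\omega^{-2})$. Therefore
$$\frac{\|\max_i\|X_i\|\|_{L^q}}N\lesssim\frac{\Lambda^5(\kappa+\omega^2)}{n_2\delta}.$$

Choose $\delta=C\gamma\Lambda^6\psi$ with $C$ large. By (2), (8) and (9), the $L^q$ norm of $\|W(\widehat\Theta-\Theta)W\|$ is at most $1/(2e)$. Markov's inequality then gives, with probability at least $1-e^{-q}$,
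$$\tfrac12(\Theta-\delta I)\preceq\widehat\Theta\preceq\tfrac12(3\Theta+\delta I).$$
Since $\mathrm{tr}\,\Theta\le1$, the $(P+1)$-st eigenvalue of $\widehat\Theta$, if there is one, is at most $(3/P+\delta)/2$. So $u^\top\Theta u\le(3/P+2\delta)\|u\|^2$ for every $u$ orthogonal to the selected eigenvectors.

*Step 3: all blocks.* The projector $\Pi$ is block diagonal and is the identity on $B_0$. There are $O(\Lambda)$ blocks. The triangle inequality for $u\mapsto\|S^{1/2}u\|$ gives $\|\Pi^\perp S\Pi^\perp\|\lesssim\Lambda R_2\delta$, outside an event of probability at most $2/N\le2\psi$. On that event we use $\|S\|\le R_2$. Taking expectations completes the proof. ∎

### C.2 The second cumulant

By (2) and (4)–(6),
$$\mathbb E\|\Pi(\widehat S-S)\Pi\|_F^2\lesssim R_2^2\,(1+\omega^2P\Lambda)/n_2\lesssim\Lambda R_2^2\psi.$$
The candidate list contains a suitable $\Pi$ in both cases. With Lemma C.1, one candidate therefore has risk $O(\Lambda^CR_2^2\psi)$.

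Let $\widehat S'$ be the estimate from part 4, and let $\mathcal P$ project onto the span of the $O(\Lambda)$ candidates. The selected candidate is also the closest one to $\mathcal P\widehat S'$. Its error is thus at most a constant times the best candidate's error plus $\|\mathcal P(\widehat S'-S)\|_F$.

For a fixed matrix $Q$ with $\|Q\|_F=1$,
$$\mathbb E_0(\xi_1^\top Q\xi_2)^2\le\|\mathbb E_0\xi_1\xi_1^\top\|^2\lesssim\zeta^2\omega^{-4}(1+\omega)^2.$$
Summing over an orthonormal basis of the span gives
$$\mathbb E\|\mathcal P(\widehat S'-S)\|_F^2\lesssim\Lambda R_2^2(1+\omega^2)/n_2\lesssim\Lambda R_2^2\psi.$$
This proves the upper bound for $S$.

### C.3 The third cumulant

Condition on parts 1 and 2, and put $T_\Pi=\Pi^{\otimes3}T$.

*Step 1: approximation by $\mathcal C$.* In both cases, $\log|\mathcal D|\lesssim P\Lambda$ and $\Pi d_k\in2\sqrt\Delta\,\mathrm{conv}\,\mathcal D$. In Case A this is the usual property of a net. In Case B we use Maurey's sampling argument. The empirical distribution of $P$ draws from $d_k$, with missing mass treated as a blank, has mean $d_k$ and mean squared norm at most $\Delta+1/P\le2\Delta$.

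Thus $T_\Pi=16R_3\,\mathbb E[u_1\otimes u_2\otimes u_3]$ for a distribution on $\mathcal D^3$ that does not depend on part 3.

For a fixed unit vector $u$, we have $\sum_my_m|u_m|\le\sqrt\Delta\sum_k\alpha_k$. The gamma tail bound and Bernstein's inequality for Poisson variables show that $u$ is admissible with probability at least $1-1/N$. Deleting the terms with inadmissible $u_3$ gives $T^\circ\in\mathcal C$ with
$$\mathbb E\|T^\circ-T_\Pi\|_F^2\lesssim R_3^2/N.$$

For any decomposition $\Pi^{\otimes3}(\widehat T-T)=E_1+E_2$, the projection inequality gives
$$\|\widetilde T-T^\circ\|_F^2\le\langle E_1+E_2+T_\Pi-T^\circ,\ \widetilde T-T^\circ\rangle.$$
Hence
$$\|\widetilde T-T_\Pi\|_F^2\lesssim\|T^\circ-T_\Pi\|_F^2+\|E_1\|_F^2+\sup_{A\in\mathcal C}|\langle E_2,A\rangle|.\tag{10}$$
The set $\mathcal C$ depends on part 3 only through the unordered sample. By (2) and Jensen's inequality, it suffices to decompose $\Pi^{\otimes3}(U_3-T)$ instead.

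*Step 2: the decomposition.* Within each triple of documents, let $f_l$ be $e_l$ restricted to the words with $p_m\le1/\beta$. For $\theta\ge0$, let $\mathcal S$ be the set of index triples with $p_{m_1}p_{m_2}p_{m_3}\le\theta\Delta^{3/2}$. Define
$$E_2=\frac1{6N_0}\sum_i\Pi^{\otimes3}\big[\mathbf 1_{\mathcal S_i}\circ(f_{i1}\otimes f_{i2}\otimes f_{i3})\big],$$
and let $E_1$ be the remainder. Both are averages of independent centered tensors. By (4),
$$N^{-1}\mathbb E\lambda^3\lesssim R_3^2\,s^{3/2}z_3.\tag{11}$$

Since $\sum_mp_m\mathbf 1\{p_m>1/\beta\}\le\beta\Delta$, we have $\mathbb E_0\|\xi_l-f_l\|^2\lesssim\zeta\omega^{-2}$. The bound (5) also holds for $f_l$. In the expansion of $\bigotimes_l\big((\xi_l-f_l)+f_l\big)$, the terms with at most two factors $f_l$ therefore contribute at most
$$CR_3^2(1+\omega^2P\Lambda)/n_3\lesssim\Lambda R_3^2\psi$$
to $\mathbb E\|E_1\|_F^2$.

The remaining term is the part of $f_1\otimes f_2\otimes f_3$ outside $\mathcal S$. The sum of $p_{m_1}p_{m_2}p_{m_3}$ outside $\mathcal S$ is at most $\min(1,\Delta^{3/2}/\theta)$. By (11),
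$$\mathbb E\|E_1\|_F^2\lesssim R_3^2\big[\Lambda\psi+z_3\min(s^{3/2},1/\theta)\big].\tag{12}$$
If $s^{3/2}z_3\le\psi$, take $\theta=0$. Then $E_2=0$ and we are done. Otherwise take $\theta=z_3/\psi$. The right side of (12) is then $O(\Lambda R_3^2\psi)$, and (7) gives
$$P\theta z_3\le2\psi^2.\tag{13}$$

*Step 3: the supremum.* Condition on gamma variables such that $\max_i\lambda_i\le C\Lambda c_+\beta$. Put $\sigma=C'\Lambda\sqrt{c_+}$ with $C'$ large. By Bernstein's inequality, each coordinate of each $f_{il}$ exceeds $\sigma$ in absolute value with probability at most $(MN)^{-8}$. Let $\bar f_{il}$ be obtained by zeroing such coordinates and then recentering. The recentering shifts each coordinate by at most $\sigma(MN)^{-3}$.

Fix $u_1,u_2,u_3\in\mathcal D$. The inner product of the $i$-th summand of $E_2$ with $u_1\otimes u_2\otimes u_3$ is $f_{i1}^\top Q_if_{i2}$, where
$$(Q_i)_{m_1m_2}=u_{1m_1}u_{2m_2}\sum\nolimits_{m_3}\mathbf 1_{\mathcal S_i}(m_1,m_2,m_3)\,f_{i3,m_3}u_{3m_3}.$$
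We have $\|Q_i\|_F\le\sum_m|e_{i3,m}||u_{3m}|$, and $|e_3|\le6(x+x'+x'')+2\lambda p$ coordinatewise. So an admissible $u_3$ satisfies $\|Q_i\|_F\le G':=CG$ for every $i$.

Consider
$$X_i=\bar f_{i1}^\top Q_i\bar f_{i2}\,\mathbf 1\{\|Q_i\|_F\le G'\}.$$
Under $\mathbb E_0$ these variables are independent and centered. The definition of $\mathcal S_i$ gives $\mathbb E_0X_i^2\lesssim\lambda_i^3\theta\Delta^{3/2}$. Applying Hoeffding's inequality first in $\bar f_{i1}$ and then in $\bar f_{i2}$ gives $\|X_i\|_{L^q}\lesssim q\sigma^2G'$ for all $q\ge2$.

For $0\le a\le1/(C\Lambda\sigma^2G')$, splitting at $|X_i|=1/a$ therefore gives
$$\mathbb E_0X_i^2e^{a|X_i|}\le e\,\mathbb E_0X_i^2+C(\sigma^2G')^2/N.$$
The Chernoff bound yields, for $t\ge1$ and with probability at least $1-2e^{-t}$,
$$\Big|\sum\nolimits_iX_i\Big|\lesssim\Big(t\,\theta\Delta^{3/2}\sum\nolimits_i\lambda_i^3\Big)^{1/2}+t\Lambda\sigma^2G'.$$
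Take $t=CP\Lambda$ and a union bound over $\mathcal D^3$. When no coordinate is truncated, replacing $\bar f$ by $f$ changes the sum by $O(\sigma^2G')$.

With large enough constants, all exceptional events together have probability at most $(MN)^{-4}$. By (11), $\mathbb E\|E_2\|_F^2\lesssim R_3^2M^{3/2}$. By Cauchy–Schwarz, these events contribute $O(R_3^2/N)$ to the expected supremum.

Finally, $\sigma^2G'/N\lesssim\Lambda^3R_3(z_2+z_3)$. Using (11), (13) and (6), we obtain
$$\mathbb E\sup_{A\in\mathcal C}|\langle E_2,A\rangle|\lesssim R_3^2\Big[\sqrt{\Lambda P\theta z_3}+\Lambda^5P(z_2+z_3)+\frac1N\Big]\lesssim\Lambda^5R_3^2\psi.$$
Together with (10), (12) and Lemma C.1, this proves the upper bound for $T$. ∎

## D Appendix. The lower bound in Theorem 3.2

### D.1 Reduction to random topics

Let $\pi$ be any law on probability vectors $d$ with $\|d\|^2\le\Delta$. Put $T_r(\pi)=(r-1)!\,c_0\beta^r\,\mathbb E_\pi d^{\otimes r}$. For an integer $\ell\ge c_0$, generate each document from the intensity
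$$y=\sum_{t\le\ell}w_td_t,\qquad d_t\sim\pi,\qquad w_t\sim\mathrm{Gamma}(c_0/\ell,1/\beta),$$
with all variables independent.

As $\ell\to\infty$, the generating function of $x$ tends to $\exp\big(-c_0\mathbb E_\pi\log(1-\beta\langle d,t\rangle)\big)$ for $t\in[-1,0]^M$. The same limit arises from the models in $\mathcal G$ given by finitely supported weak approximations of $\pi$. Their cumulants tend to $T_r(\pi)$.

Both limits hold in total variation, since the sample space is countable. Estimators may be assumed bounded, by projecting onto a ball. Dominated convergence now shows that a Bayes lower bound for estimating $T_r(\pi)$, uniform in $\ell$, also bounds $\mathcal M_r$.

We use the following form of the van Trees inequality [14]. Let $A\in\mathbb R^Q$ have a compactly supported Lipschitz prior density whose Fisher information has trace at most $Q\mathcal J$. Suppose one document has Fisher information at most $\mathcal I$ for each coordinate of $A$. If a smooth map $\Psi:\mathbb R^Q\to\mathbb R^Q$ satisfies $\partial\Psi_i/\partial A_i\gtrsim1$ on the support, then the Bayes squared error for $\Psi(A)$ is $\gtrsim Q/(N\mathcal I+\mathcal J)$.

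### D.2 Topics and their Fisher information

Take $r$ disjoint blocks, the $l$-th made of $J_l\le s$ pairs of words. Give the two words of pair $m$ the probabilities
$$\rho_l(2\pm\chi_m),\qquad \chi_m\in[-1,1],\qquad \rho_l=\tfrac1{24}\sqrt{\Delta/J_l}.$$
The blocks have total mass at most $1/2$. Spread the rest uniformly over $\lceil2s\rceil$ further words. This uses at most $9s$ words and gives $\|d\|^2\le\Delta$.

We can write $d=\bar d+\sum_m\chi_mu_m$, where the $u_m$ have disjoint supports, are orthogonal to $\bar d$, and have norm $\sqrt2\rho_l$.

Let $\Psi$ be the array of the $Q=\prod_lJ_l$ moments $\mathbb E[\chi_{m_1}\cdots\chi_{m_r}]$, with $m_l$ in block $l$. The corresponding orthonormal coordinates of $T_r(\pi)$ are a constant multiple of $R_rQ^{-1/2}\Psi$. Under the conditions of the van Trees inequality, therefore,
$$\mathcal M_r\gtrsim R_r^2/(N\mathcal I+\mathcal J).\tag{14}$$
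For $m$ in block $l$, put $\tau(m)=\beta\rho_l\asymp1/(\omega\sqrt{J_l})$.

**Lemma D.1.** *Let $a$ be one coordinate of $A$, and let $1\le j\le4$. Suppose that, for all smooth $\Phi$,*
$$\partial_a\mathbb E\Phi(\chi)=\mathbb E\sum\Gamma_{m_1\dots m_j}\,\partial_{m_1}\cdots\partial_{m_j}\Phi(\chi),$$
*where the random array $\Gamma$ satisfies $\sum\Gamma_{m_1\dots m_j}^2\prod_i\tau(m_i)\le V$ almost surely. Then the Fisher information for $a$ is $O(c_0c_+^{1-j}V)$. If $\mathbb E\Gamma=0$, it is $O(c_0c_+^{-j}V)$. For a sum of such terms, the square roots of these bounds add.*

*Proof.* Let $F(x\mid y)$ be the product Poisson mass function, and put $\lambda=\sum_tw_t$. Differentiating the law of each $d_t$ in turn gives
$$\partial_a\mathbb P(x)=\mathbb E\Big\langle\sum\nolimits_tw_t^j\Gamma_t,\ \nabla^jF(x\mid y)\Big\rangle,$$
where the derivatives of $F$ are taken in $y$ along the $u_m$. We have
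$$\sum_x\frac{F(x\mid y+h)F(x\mid y+h')}{F(x\mid y)}=\exp\sum_i\frac{h_ih_i'}{y_i},$$
and $y_i\ge\lambda\rho_l$ on block $l$. Differentiating this identity shows that, for any array $\Gamma$,
$$\sum_x\frac{\langle\Gamma,\nabla^jF\rangle^2}F\le j!\sum\Gamma_{m_1\dots m_j}^2\prod_i\frac{2\tau(m_i)}{\beta\lambda}.$$

By Cauchy–Schwarz, the Fisher information is thus at most $CV\,\mathbb E[(\sum_tw_t^j)^2/(\beta\lambda)^j]$. If $\mathbb E\Gamma=0$, the cross terms vanish, and $(\sum_tw_t^j)^2$ can be replaced by $\sum_tw_t^{2j}$.

The Dirichlet vector $q_t=w_t/\lambda$ is independent of $\lambda$. For $i\le8$,
$$\mathbb E\lambda^i\lesssim\beta^ic_0c_+^{i-1},\qquad \mathbb E\sum\nolimits_tq_t^i=\prod_{h=1}^{i-1}\frac{c_0/\ell+h}{c_0+h}\lesssim c_+^{1-i}.\tag{15}$$
Together with $(\sum_tq_t^j)^2\le\sum_tq_t^{2j-1}$, this gives both bounds. The last assertion is the triangle inequality. ∎

### D.3 The term $s/(\beta n_2)$

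Take $J_1=1$ and $J_2=\lfloor s\rfloor$. Set $\chi=g$ on block 1 and $\chi=gA$ on block 2, where $g$ is a uniform sign and $A\in[-1,1]^{J_2}$. If $r=3$, add a third block with a single pair and $\chi=1$. Then $\Psi=A$.

The product prior with densities $\cos^2(\pi A_m/2)$ has $\mathcal J\lesssim1$. Also, $\partial_{A_m}\mathbb E\Phi=\mathbb E[g\,\partial_m\Phi]$ has a centered coefficient. Lemma D.1 gives $N\mathcal I\lesssim n_2\beta/s$. By (14),
$$\mathcal M_r\gtrsim R_r^2\min\{1,\ s/(\beta n_2)\}.$$

### D.4 The terms $\phi_j$

First let $r=3$. Take $J_1=I$ and $J_2=J_3=J$, with $I\le J\le s$. Let $g$ be uniform on $[-1,1]^I$. Given $g$, let $Z\in\mathbb R^{2J}$ be centered Gaussian with covariance
$$\Sigma=\begin{pmatrix}I_J&B(g)\\B(g)^\top&I_J\end{pmatrix},\qquad B(g)=\sum_{a\le I}g_aA_a.$$
Set $\chi=(g,\sin Z)$, with the sine applied coordinatewise. The parameter is the $I\times J\times J$ tensor $A$. For $r=2$, omit the first block and take $I=1$ and $g\equiv1$.

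*The prior.* Write $A=\widetilde A/(14\sqrt{IJ})$. Give $\widetilde A$ a density proportional to the standard Gaussian density times $\vartheta(\|\widetilde A\|_{\rm sp}/\sqrt J)^2$. Here $\|\cdot\|_{\rm sp}$ is the tensor spectral norm, and $\vartheta$ equals $1$ on $[0,6]$, vanishes on $[7,\infty)$, and is linear in between.

A standard Gaussian tensor has expected spectral norm at most $\sqrt I+2\sqrt J$, so the normalizing constant is at least $1/2$. The spectral norm is 1-Lipschitz, so $\mathcal J\lesssim IJ$. On the support of the prior, $\|A\|_{\rm sp}\le1/(2\sqrt I)$, and therefore
$$\|B(g)\|\le\tfrac12,\qquad \sum\nolimits_a|A_{amm'}|\le\tfrac12,\qquad \|A_a\|_F^2\le J/I.\tag{16}$$

We have $\Psi_{amm'}=e^{-1}\mathbb E[g_a\sinh B_{mm'}(g)]$. Its derivative in $A_{amm'}$ is at least $1/(3e)$. Let $\tau$ be the value of $\tau(m)$ on the two Gaussian blocks, and $\tau_1$ its value on the block of $g$. Then $\tau\le\tau_1$ and $\tau^2J=\tau_1^2I$.

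*Second-order bound.* Differentiating a Gaussian expectation in its covariance (Price's formula) gives
$$\partial_{A_{amm'}}\mathbb E\Phi=\mathbb E[g_a\,k(Z)\,\Omega],\qquad k(Z)=\cos Z_m\cos Z_{m'},\quad \Omega=\partial_m\partial_{m'}\Phi(\chi).\tag{17}$$
For $r=3$ the coefficient $g_ak(Z)$ is centered, because its conditional mean
$$h(g)=e^{-1}g_a\cosh B_{mm'}(g)$$
is odd. For both values of $r$, Lemma D.1 therefore yields
$$N\mathcal I\lesssim n_r\tau^2.\tag{18}$$
With $z=\omega^2/n_r$ and $I=1$, (14) becomes $\mathcal M_r\gtrsim R_r^2/\big(J+1/(zJ)\big)$. Choosing
$$J=\big\lfloor\min\{s,\max(1,z^{-1/2})\}\big\rfloor\tag{19}$$
gives $\mathcal M_r\gtrsim R_r^2\min\{1,\phi_2(z)\}$.

*Third-order bound.* Let $r=3$. We integrate by parts once more in (17), starting from
$$\mathbb E[g_ak\Omega]=\mathbb E\big[g_a\,\mathrm{cov}(k,\Omega\mid g)\big]+\mathbb E\big[h(g)\,\mathbb E(\Omega\mid g)\big].\tag{20}$$

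Given $g$, let $Z'$ be an independent copy of $Z$. Put $\widetilde Z=UZ+\sqrt{1-U^2}\,Z'$, with $U$ independent and uniform on $[0,1]$. The Gaussian covariance identity writes the first term of (20) as
$$\mathbb E\sum\nolimits_n g_a\,\big(\Sigma\nabla k(\widetilde Z)\big)_n\cos Z_n\ \partial_n\Omega.$$
The coefficient vector has bounded Euclidean norm. In Lemma D.1 this term has $j=3$ and $V\lesssim\tau^3$.

For the second term, (16) gives $\sum_i\|\partial_ih\|_\infty\lesssim1$. Decompose the centered function $h$ into the martingale differences
$$h_i=\mathbb E[h\mid g_1,\dots,g_i]-\mathbb E[h\mid g_1,\dots,g_{i-1}].$$
Let $k_i=-\int_{-1}^{g_i}h_i$, integrating in the $i$-th variable. Then $k_i$ vanishes at $g_i=\pm1$, and $\sum_i|k_i|\lesssim1$. Integration by parts in $g_i$, followed by Price's formula, writes the second term of (20) as
$$\mathbb E\sum\nolimits_ik_i\,\partial_i\Omega\ +\ \mathbb E\sum\nolimits_{n,n'}\Big(\sum\nolimits_ik_iA_{inn'}\Big)\cos Z_n\cos Z_{n'}\ \partial_n\partial_{n'}\Omega.$$
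The first piece has $j=3$ and $V\lesssim\tau_1\tau^2$. By (16), the second has $j=4$ and $V\lesssim\tau^4J/I=\tau_1^2\tau^2$.

Lemma D.1 now gives $N\mathcal I\lesssim n_3\tau^2(\tau_1+\tau_1^2)$. Using (18) instead when $\tau_1>1$, we get $N\mathcal I\lesssim n_3\tau^2\tau_1$ in all cases. With $z=\omega^3/n_3$, (14) reads
$$\mathcal M_3\gtrsim\frac{R_3^2}{IJ+1/(z\sqrt I\,J)}.$$
If $z\ge\Delta^2$, take $I=1$ and $J$ as in (19). Otherwise take $J=\lfloor s\rfloor$ and $I=\lfloor\min\{s,(zs^2)^{-2/3}\}\rfloor$. In both cases $\mathcal M_3\gtrsim R_3^2\min\{1,\phi_3(z)\}$.

### D.5 The term $1/n_r$

If $c_0\le40$, then $n_r\asymp Nc_0$. Take one topic, uniform on $\lceil s\rceil$ words, and $1/b=A\beta$ with $A\in[1/2,1]$. Even the gamma variable itself has Fisher information only $c_0/A^2$. The van Trees inequality, with a fixed smooth prior, gives $\mathcal M_r\gtrsim R_r^2/(n_r+1)$.

If $c_0>40$, use a single pair of words, so that $d=\bar d+\chi u$. Let $\chi$ have density $\frac12(1+AP_r(\chi))$ on $[-1,1]$, where $P_r$ is the Legendre polynomial and $|A|\le1/2$. Rodrigues' formula gives
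$$\partial_A\mathbb E\Phi(\chi)=\mathbb E[\Gamma\,\Phi^{(r)}(\chi)],\qquad \Gamma=\frac{(1-\chi^2)^r}{2^rr!\,(1+AP_r(\chi))}\in[0,1].$$
It also shows that $\partial_A\mathbb E\chi^r$ is a positive constant.

Give these random topics total shape $c_0/2$, and add the two fixed topics $\bar d\pm u$, each with shape $c_0/4$. The reduction of Appendix D.1 applies unchanged. Given the random topics and their weights, the two coordinates of $y$ in the basis $\bar d\pm u$ are independent shifts of a $\mathrm{Gamma}(c_0/4,1/\beta)$ variable, with density $\varphi$.

For $1\le j\le3$, the density $\varphi$ is a convolution of $j$ gamma densities, each with location Fisher information $\beta^{-2}/(c_0/(4j)-2)$. Cauchy–Schwarz gives
$$\int(\varphi^{(j)})^2/\varphi\lesssim(c_0\beta^2)^{-j}.$$
Repeat the proof of Lemma D.1 with this two-dimensional density in place of $F$. By (15), the Fisher information in $y$, and hence in $x$, is at most
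$$C(c_0\beta^2)^{-r}\,\mathbb E\Big(\sum\nolimits_tw_t^r\Big)^2\lesssim c_0^{2-r}=n_r/N.$$
Applying the van Trees inequality to the coordinate of $T_r$ along $u^{\otimes r}$ again gives $\mathcal M_r\gtrsim R_r^2/(n_r+1)$.

Each summand in $\psi_r$, capped at one, is thus a lower bound for $\mathcal M_r/R_r^2$ up to a universal constant. This completes the proof of Theorem 3.2. ∎
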